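# How Often Must Norm-Based Stepsizes Be Tracked in Distributed Adaptive Minimax Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed minimax method D-AdaST keeps its adaptive stepsizes consistent by exchanging accumulated gradient norms at every iteration. We determine how far this exchange can be reduced. We study $K$ iterations of distributed stochastic gradient descent ascent on smooth nonconvex-strongly-concave problems with a bounded primal function and an unknown gradient bound $C\le1$. The scalar stepsizes of a node may be any positive, bounded, deterministic functions of the gradient norms it knows, and norms are shared in only $r$ rounds. We seek the smallest $R$ such that the squared primal gradient, averaged over the iterations, is at most $CR$ for all $C$ at once.

On the complete graph with three nodes we find $R$ up to constants for every $K$ and $r$. Without tracking it is $\Theta(K^{-1/3})$, and constant stepsizes attain it. Reaching the centralized value $K^{-1/2}$ takes $\Theta(K^{1/4})$ rounds if they are scheduled in advance, and $\Theta(\log K/\log\log K)$ rounds if the nodes call them on demand. The upper bounds hold on every fixed connected network, provided that the primal-to-dual stepsize ratio is small relative to the strong concavity.

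## 1 Introduction

Adaptive stepsizes let a gradient method exploit small gradients without being told how small they are. If the stochastic gradients are bounded by $C$, well-tuned SGD reaches average squared gradient $O(C/\sqrt K)$, and AdaGrad-type rules aim at this bound without knowing $C$ (Ward et al., 2020). TiAda (Li et al., 2023) brings such rules to nonconvex-strongly-concave (NC-SC) minimax problems.

In a network, nodes that adapt to their own gradients choose different stepsizes, and this biases the average update. Huang et al. (2024) show that a direct distributed version of TiAda, called D-TiAda, can therefore fail to converge. Their remedy, D-AdaST, tracks the accumulated gradient norms by sending two extra scalars at every iteration.

Their counterexample rules out one local rule. It leaves open whether a better local rule exists, and whether occasional tracking would be enough. Convergence alone cannot decide this, because a predetermined schedule is consistent without any communication. What such a schedule loses is adaptation to $C$. We therefore ask:

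*How many rounds of stepsize tracking does a distributed minimax method need in order to adapt to the size of its gradients?*

**Contributions.** We answer this question for deterministic rules that compute positive, bounded, scalar stepsizes from gradient norms. The error criterion is the averaged one of Huang et al. (2024). Let $h=K/(r+1)$, where $r$ is the number of tracking rounds.

- We prove lower bounds for all such rules on the complete graph with three nodes. An error of at most $CR$ for every $C\le1$ requires
$$R\gtrsim \frac1{\sqrt K}+\frac{h^{2/3}}{K}\quad\text{(scheduled rounds)},\qquad R\gtrsim \frac1{\sqrt K}+\frac{h^{\frac{r+2}{2r+3}}}{K}\quad\text{(rounds on demand)}.$$
The rules may be non-monotone and may differ between nodes. A round may reveal every norm observed so far.
- We give two protocols that match these bounds for all $K$ and $r$. They work on any fixed connected network when the stepsize ratio is small enough, and each round computes the maximum of one scalar.
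- We deduce that $\Theta(K^{1/4})$ scheduled rounds, or $\Theta(\log K/\log\log K)$ rounds on demand, are necessary and sufficient for $R=O(K^{-1/2})$. With no rounds, no rule in the class improves the order of $R$ over constant stepsizes.

### 1.1 Related Works

**Inconsistent stepsizes.** Wang et al. (2020) show that unequal local progress changes the objective in federated learning. Chen et al. (2021, 2023) give counterexamples for locally adaptive minimization methods, and Huang et al. (2024) give one for minimax problems. Each counterexample concerns a specific algorithm, and each is repaired by sharing the adaptive state.

**Infrequent synchronization.** Xie et al. (2019) and Cheng and Glasgow (2024) synchronize the adaptive state periodically, together with the model. Iacob et al. (2025) give the two different periods, which is the setting closest to ours. These works prove upper bounds. We know of no earlier lower bound on the number of stepsize synchronizations.

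**Lower bounds and adaptive minimax methods.** Drori and Shamir (2020) prove a lower bound of order $\sigma/\sqrt K$ for centralized SGD with noise level $\sigma$ and stepsizes based on norms and inner products. We borrow their idea of using noise in auxiliary directions to turn an adaptive rule into a fixed schedule. Zhang et al. (2026) and Zhou (2026) prove oracle lower bounds of order $\kappa\epsilon^{-4}$ for NC-SC problems, and Zhai et al. (2026) give a parameter-free method with the optimal rate. These results do not restrict what a node knows about other nodes.

**Notations.** We write $\bar x_k$ for the average of the $x_{i,k}$ over the nodes, and similarly for other vectors. The oscillation of a function is $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$. The projection onto $\mathcal Y$ is $\mathcal P_{\mathcal Y}$. Intervals of iterations contain only integers.

## 2 Distributed Minimax Methods with Limited Stepsize Tracking

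A network of $n$ nodes solves
$$\min_{x\in\mathbb R^p}\max_{y\in\mathcal Y}\ f(x,y)=\frac1n\sum_{i=1}^nf_i(x,y),\qquad f_i(x,y)=\mathbb E\,F_i(x,y;\xi_i),$$
where $\mathcal Y$ is closed and convex. Let $y^*(x)$ be the inner maximizer and $\Phi(x)=f(x,y^*(x))$. All nodes start from the same point. At iteration $k=0,\dots,K-1$, node $i$ draws stochastic partial gradients $g^x_{i,k},g^y_{i,k}$ at $(x_{i,k},y_{i,k})$. With weight matrix $W$, the update is
$$x_{i,k+1}=\sum_jW_{ij}\big(x_{j,k}-\eta^x_{j,k}g^x_{j,k}\big),\qquad y_{i,k+1}=\mathcal P_{\mathcal Y}\Big(\sum_jW_{ij}\big(y_{j,k}+\eta^y_{j,k}g^y_{j,k}\big)\Big).\tag{1}$$

**Definition 1 (Protocol).** At each iteration, every node records its pair $(\|g^x_{i,k}\|,\|g^y_{i,k}\|)$. A *tracking round* may then take place, in which every node receives all records made so far. Each node then chooses $\eta^x_{i,k}\in(0,1]$ and $\eta^y_{i,k}\ge0$ as deterministic functions of the records it holds. These functions may depend on $i$, $k$, $K$, $W$ and the strong-concavity parameter.

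A *scheduled* protocol has at most $r$ rounds, at iterations fixed in advance. In an *on-demand* protocol, any node may call a round, as a deterministic function of the records it holds, until $r$ rounds have taken place.

With a positive initial accumulator and a primal stepsize at most $1$, D-TiAda is a protocol with no rounds. D-AdaST can be implemented with a round at every iteration.

### 2.1 The Obstruction to Local Adaptation

The following heuristic explains the exponent $2/3$. Suppose that the total error must be at most $BC$, and consider $H$ iterations without a round. A common stepsize $\eta$ gives a total error of about
$$\min\{HC^2,1/\eta\}+H\eta C^2.$$
A node that sees norms of order $1$ therefore needs $\eta\lesssim B/H$. A node that sees norms $C_0$, a large constant multiple of $B/H$, needs $\eta\gtrsim1/(BC_0)$.

Now let two nodes see norms $C$ and $2C$, and let their stepsizes differ by a relative amount $\zeta$. If their gradients oppose each other, the total error is about $H\zeta^2C^2$. Hence $\zeta\lesssim\sqrt{C_0/C}$, which is summable over $C=C_0,2C_0,4C_0,\dots$. The stepsize must then be essentially the same at all these levels, and this forces $B^3\gtrsim H^2$.

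### 2.2 The Proposed Protocols

Let $\nu_{i,k}=\max\{\|g^x_{i,k}\|,\|g^y_{i,k}\|\}$ and $M_k=\max_{i,\,s\le k}\nu_{i,s}$, with $M_{-1}=0$. Both protocols take a ratio $\theta\in(0,1]$ and set $\eta^y_{i,k}=\eta_{i,k}$ and $\eta^x_{i,k}=\theta\eta_{i,k}$. Recall that $h=K/(r+1)$.

**Algorithm 1 (Scheduled tracking).** Let $H=\lceil h\rceil$ and $B=\sqrt K+H^{2/3}$. Let $[\nu]$ be the least element of $\{1/B,2/B,4/B,\dots\}$ that is at least $\nu$. Hold rounds at $k=H,2H,\dots$. For $k\in[mH,(m+1)H)$, set
$$\hat\ell_k=[M_{mH-1}],\qquad \eta_{i,k}=\frac1{B\max\big\{\hat\ell_k,\ \min\{\nu_{i,k},B^{-1/2}\}\big\}}.$$

Thus a node reacts to its own norm only up to the cap $B^{-1/2}$. All nodes whose norms exceed the cap use the same stepsize.

**Algorithm 2 (Tracking on demand).** Let $B=2\sqrt K+2h^{(r+2)/(2r+3)}$. Start with $\ell=B/K$ and $t=0$. At iteration $k$:

1. Node $i$ calls a round if $(k-t+1)\max_{s\le k}\nu_{i,s}>B^2\ell$.
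2. If a round takes place, all nodes set $\ell\leftarrow M_k$ and $t\leftarrow k$.
3. All nodes use $\eta_{i,k}=1/(B\ell)$.

This is a variant of the doubling trick in which a short epoch ends only after a large increase in the norms. On a general graph, a round of either protocol can be carried out by max-consensus, with as many scalar exchanges as the diameter.

## 3 Convergence Analysis

### 3.1 Assumptions

We fix $\mu\in(0,1]$, put $\kappa=1/\mu$, and normalize the other problem constants to $1$.

**Assumption 1 (Strong concavity).** Each $f_i(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$.

**Assumption 2 (Smoothness and range).** The maps $\nabla_xf_i$ and $\nabla_yf_i$ are $1$-Lipschitz in $(x,y)$, and $\operatorname{osc}\Phi\le1$.

**Assumption 3 (Stochastic gradients).** Samples are independent across nodes and iterations. The gradients $\nabla_xF_i$ and $\nabla_yF_i$ are unbiased and have norm at most $C$.

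**Assumption 4 (Connectivity).** The matrix $W$ is nonnegative and doubly stochastic, and $\rho_W=\|W-\mathbf 1\mathbf 1^\top/n\|_2^2<1$.

For a given network and protocol, define
$$\mathcal E(C)=\sup\ \frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(\bar x_k)\|^2,\qquad R=\sup_{0<C\le1}\frac{\mathcal E(C)}C.$$
The first supremum is over all initial points and all problems satisfying Assumptions 1–3. We call $R$ the *adaptive rate* of the protocol.

### 3.2 Main Results

Throughout, $0\le r<K$ and $h=K/(r+1)$.

**Theorem 1 (Lower bounds).** *Let $n=3$ and $W=\mathbf 1\mathbf 1^\top/3$.*

*(a) Let $\alpha\in[1/2,1)$. If a scheduled protocol satisfies $K\mathcal E(C)\le BC^{2\alpha}$ for all $C\in(0,1]$, then*
$$B\ge c_\alpha\big(\sqrt K+h^{1/(2-\alpha)}\big),$$
*where $c_\alpha>0$ depends only on $\alpha$. In particular, $KR\ge c_{1/2}(\sqrt K+h^{2/3})$.*

*(b) Every on-demand protocol satisfies $KR\ge c\big(\sqrt K+h^{(r+2)/(2r+3)}\big)$, where $c>0$ is absolute.*

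**Theorem 2 (Upper bounds).** *Let $W$ satisfy Assumption 4 and let $0<\theta\le\mu^2/7$. Algorithms 1 and 2 use at most $r$ rounds when $C\le1$. They satisfy, respectively,*
$$KR\le\frac{c'}\theta\big(\sqrt K+h^{2/3}\big)\qquad\text{and}\qquad KR\le\frac{c'}\theta\big(\sqrt K+h^{(r+2)/(2r+3)}\big),$$
*where $c'$ depends only on $\mu$ and $\rho_W$.*

**Corollary 1.** *Fix $\mu$ and the network of Theorem 1. Among the protocols of Definition 1:*

1. *With no rounds, the best adaptive rate is $\Theta(K^{-1/3})$, and constant stepsizes attain it.*
2. *For adaptive rate $O(K^{-1/2})$, $\Theta(K^{1/4})$ scheduled rounds are necessary and sufficient.*
3. *For the same rate, $\Theta(\log K/\log\log K)$ rounds on demand are necessary and sufficient.*

**Remark 1 (Consequence for D-AdaST).** Take exponents $\alpha>1/2$ and $\beta=1-\alpha$ on the complete graph. For $K^{-1/2}\le C\le1$, the explicit bound in the proof of Theorem 2 of Huang et al. (2024) has order $\tilde O(C^{2\alpha}/K^{1-\alpha})$. For smaller $C$, the same bound follows from $\|\nabla\Phi\|\le C$.

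Our hard instances also satisfy their second-order smoothness assumption. By Theorem 1(a), any scheduled protocol with this guarantee needs $\tilde\Omega(K^{(1-\alpha)^2})$ rounds. The exponent tends to $1/4$ in their near-optimal regime $\alpha\to1/2$. We claim tightness only at $\alpha=1/2$.

**Remark 2 (Unknown concavity).** The choice $\theta=K^{-\delta}$ needs no knowledge of $\mu$. It is valid for $K\ge(7\kappa^2)^{1/\delta}$ and costs a factor $K^\delta$. Theorem 2 requires neither second-order smoothness nor an interior maximizer.

**Remark 3 (Scope).** Theorem 1 concerns guarantees that hold for all $C$ at once, and the hard instance depends on $K$. It uses the average over iterations, so it does not cover methods that select an iterate afterwards. It also does not cover momentum, gradient tracking, coordinate-wise or randomized stepsizes, or rules that read the iterates.

The dual variable is inactive in the hard instances, so the theorem holds for minimization as well. A bound $\bar\eta>1$ on the primal stepsizes changes only the constants: divide the primal part of each hard instance by $\bar\eta$.

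## 4 Conclusion

For deterministic, bounded, norm-based stepsizes under the averaged criterion, tracking improves the best adaptive rate from $K^{-1/3}$ to $K^{-1/2}$. The $K$ exchanges of D-AdaST can be replaced by $\Theta(K^{1/4})$ scheduled rounds or $\Theta(\log K/\log\log K)$ rounds on demand, and by no fewer. Whether momentum or randomization changes these thresholds remains open.

## Appendix A Proof of the main results

**Proof Sketch.** Lemma 2 lets us prescribe the norms that a protocol observes. Lemma 3 shows that small stepsizes are costly. Lemma 4 shows that large stepsizes are costly at high noise, and transfers this restriction to low noise through a chain of heterogeneous problems. Theorem 1 follows by finding a long stretch without a round. Theorem 2 follows from Lemma 5, which bounds the error in terms of step lengths and stepsize inconsistency.

### A.1 Supporting lemmas

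**Lemma 1** (Lin et al., 2020, Lemma 4.3). *Under Assumptions 1–3, $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and $\nabla\Phi$ is $2\kappa$-Lipschitz.*

In Lemmas 2–4 and Section A.3 we use the network of Theorem 1. We fix $q\in[1,2)$ and a protocol with $K\mathcal E(C)\le BC^q$ for all $C\in(0,1]$, and we put $b=36B$.

A *script* of length $T\le K$ is an array of positive numbers $\nu=(\nu_{i,k})_{i\le3,\,k<T}$. Feeding the records $(\nu_{i,k},0)$ to the protocol determines its rounds and stepsizes. We write
$$a_{i,k}=\eta^x_{i,k}/3\in(0,1/3],\qquad A_k=\sum_{s<k}a_{3,s}.$$

**Lemma 2 (Realizing a script).** *Let $\nu$ be a script with entries at most $C\le1/2$. Let $\varphi_1,\varphi_2,\varphi_3:\mathbb R^2\to\mathbb R$ have $1$-Lipschitz gradients of norm at most $C/2$, and let $\varphi=\sum_i\varphi_i$ satisfy $\operatorname{osc}\varphi\le3$. For constants $\sigma_{i,k}$ and independent uniform signs $\xi_{i,k}$, let $(w_0,z_0)=0$ and*
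$$(w_{k+1},z_{k+1})=(w_k,z_k)-\sum_ia_{i,k}\gamma_{i,k},\qquad\gamma_{i,k}=\nabla\varphi_i(w_k,z_k)+(0,\sigma_{i,k}\xi_{i,k}).$$
*Suppose that $\|\gamma_{i,k}\|\le\nu_{i,k}$ always holds, and that $w_0,\dots,w_{T-1}$ are nonrandom and strictly increasing. Then*
$$\sum_{k<T}\mathbb E\|\nabla\varphi(w_k,z_k)\|^2\le bC^q.$$

*Proof.* Add a third primal coordinate, on which the $\varphi_i$ do not depend. With further independent signs $\xi'_{i,k}$, put
$$g_{i,k}=\Big(\gamma_{i,k},\ \xi'_{i,k}\sqrt{\nu_{i,k}^2-\|\gamma_{i,k}\|^2}\Big).$$
This vector has norm $\nu_{i,k}$ and conditional mean $\nabla\varphi_i$.

Before time $T$, the process $x_{k+1}=x_k-\sum_ia_{i,k}g_{i,k}$ with $x_0=0$ can reach only a finite set $\mathcal Z\subset\mathbb R^3$. The first coordinate of a point of $\mathcal Z$ determines $k$. Hence $g_{i,k}=g_i(x_k;\xi_{i,k},\xi'_{i,k})$ for fixed functions $g_i$. Choose $\delta>0$ so that the $\delta$-balls around the points of $\mathcal Z$ are disjoint, and define
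$$F_i(x,y;\xi,\xi')=\varphi_i(x)-\frac\mu2y^2+\sum_{x'\in\mathcal Z}\big\langle g_i(x';\xi,\xi')-\nabla\varphi_i(x'),\,x-x'\big\rangle\Big(1-\frac{\|x-x'\|^2}{\delta^2}\Big)_+^2 .$$
Take $y_0=0$ and any closed interval $\mathcal Y$ with $0\in\mathcal Y\subset[-C,C]$, for instance $\{0\}$. Then $f_i=\varphi_i-\mu y^2/2$, $\Phi=\varphi/3$, and $\nabla_xF_i=g_i$ on $\mathcal Z$.

At $\|x-x'\|=t\delta$ with $t\le1$, the gradient of the summand is a symmetric matrix applied to $g_i(x';\xi,\xi')-\nabla\varphi_i(x')$. The eigenvalues of this matrix are $(1-t^2)^2$ and $(1-t^2)(1-5t^2)$, which lie in $[-1,1]$. So $\|\nabla_xF_i\|\le C/2+3C/2$, and Assumptions 1–3 hold with gradient bound $2C$.

By induction, the protocol observes the script and iteration (1) follows $x_k$. The sum is therefore at most $9B(2C)^q\le bC^q$. ∎

### A.2 Key Lemmas

A script is *ready at level $C$ at time $t$* if its entries before time $t$ are at most $C$ and
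$$\nu_{3,k}\ge\frac C2e^{-(A_t-A_k)/4}\qquad\text{for all }k<t.$$
The empty script is ready at every level. Appending entries equal to $C$ preserves readiness at level $C$.

**Lemma 3 (Small stepsizes are costly).** *Let $\nu$ be ready at level $C\le1/2$ at time $t$, and equal to $C$ on $[t,T)$. Let $S\subset[t,T)$ be nonempty, and suppose that $N$ closed unit intervals cover $\{A_k:k\in S\}$. Then*
$$|S|\min\{C^2,1/N\}\le16\,bC^q.\tag2$$
*Moreover, let $\epsilon=\frac14\min\{C,N^{-1/2}\}$. There is a $\frac12$-Lipschitz function $s:\mathbb R\to(0,\epsilon]$ with $\int s\le1$ such that the sequence $w^\circ_0=0$, $w^\circ_{k+1}=w^\circ_k+a_{3,k}s(w^\circ_k)$ has the following properties:*

- *$s(w^\circ_k)\le\nu_{3,k}$ for all $k<T$;*
- *$s(w^\circ_k)=\epsilon$ for $k\in S$;*
- *$s$ is affine between consecutive points of $w^\circ_0,\dots,w^\circ_{T-1}$.*

*Proof.* Let $D(\cdot)$ be the distance to $\{A_k:k\in S\}$. Set $s_k=\epsilon e^{-D(A_k)/4}$ and $w^\circ_{k+1}=w^\circ_k+a_{3,k}s_k$. Then
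$$|s_{k+1}-s_k|\le(e^{a_{3,k}/4}-1)s_k\le\tfrac12(w^\circ_{k+1}-w^\circ_k).$$
Interpolate the values $s(w^\circ_k)=s_k$ linearly. Beyond the endpoints $k\in\{0,T-1\}$, use the tails $s_k\exp(-|w-w^\circ_k|/(2s_k))$. The result is $\frac12$-Lipschitz, and
$$\int s\le4\epsilon^2+2\sum_ka_{3,k}s_k^2\le4\epsilon^2+2e^{1/6}\epsilon^2\int_{\mathbb R}e^{-D/2}\le(4+10e^{1/6}N)\epsilon^2\le16N\epsilon^2\le1.$$

For $k<t$ we have $D(A_k)\ge A_t-A_k$, so readiness gives $s_k\le\nu_{3,k}$. For $k\ge t$ this follows from $\epsilon\le C$. Now apply Lemma 2 with $\sigma_{i,k}=0$, $\varphi_1=\varphi_2=0$ and $\varphi_3=-\int_0^ws$. It gives $|S|\epsilon^2\le bC^q$, which is (2). ∎

Given a family of scripts of equal length, a *mixture* takes each row $i$ from some member of the family. The family is *decoupled* if, in every mixture, each node uses the same stepsizes as in the member that supplied its row. A single script is decoupled. More generally:

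> (∗) Scripts that agree before some time, and have no round from that time on, form a decoupled family.

Indeed, by induction on $k$, each node holds the same records in the mixture as in its own member. So no further round occurs, and its stepsizes are unchanged. This is the cut-and-paste argument of communication complexity.

For the next lemma, put
$$\tau=\frac1{100},\qquad\lambda_j=\frac\tau{(j+1)^2},\qquad Q=16\sum_{j\ge0}\lambda_j^{-6}2^{-j(2-q)}\in[10^{13},\infty).$$

**Lemma 4 (A stretch without tracking).** *Let $0<C_0\le\bar C\le1/2$ and $C_j=\min\{2^jC_0,\bar C\}$. Let $J$ be the least index with $C_J=\bar C$. Let $\nu^0,\dots,\nu^J$ be decoupled scripts of length $t+H$, where $\nu^j$ is bounded by $C_j$ and equals $C_j$ on $I=[t,t+H)$. Suppose that $\nu^0$ is ready at level $C_0$ at time $t$, and that $HC_0^2\ge QbC_0^q$. Then*
$$H\le QbC_0^q\big(b\bar C^{q-2}+\ln(eH)\big).$$

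*Proof.* Throughout, $A_k$ refers to $\nu^0$.

**Step 1: switching on a test problem.** The test functions must leave the norms before time $t$ unchanged. We arrange this by letting node 3 move the coordinate $w$ through a gate.

Let $N_0=\lceil C_0^{-2}\rceil\in[4,2C_0^{-2}]$. Apply Lemma 3 to $\nu^0$, with $N=N_0$ and
$$S=\{k\in I:A_k-A_t\le N_0\}=[t,t_1].$$
Here $\epsilon=1/(4\sqrt{N_0})$, and (2) gives $|S|\le32bC_0^{q-2}\le H/4$. So $t_1+1\in I$, and hence $A_{t_1}-A_t\ge N_0-1/3$. The function $s$ thus equals $\epsilon$ on the interval $[w^\circ_t,w^\circ_{t_1}]$, whose length is at least $\epsilon(N_0-1/3)\ge1/(5C_0)$.

Choose a piecewise quadratic $C^1$ function $\chi$ that is $0$ to the left of this interval and $1$ to its right, with
$$0\le\chi'\le10C_0,\qquad|\chi''|\le100C_0^2.$$

A *test* consists of a mixture in which node $i$ follows $\nu^{j_i}$, with $j_3=0$, together with functions
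$$\varphi_i(w,z)=\chi(w)\phi_i(z)-\mathbf 1_{\{i=3\}}\int_0^ws .$$
We require that $-\tau\le\phi_i\le0$, that $|\phi_i'|\le\tau C_{j_i}$, and that $\phi_i'$ is $\tau$-Lipschitz. Noise $|\sigma_{i,k}|\le\tau C_{j_i}$ is allowed for $k\ge t_1$ only.

Every test satisfies the hypotheses of Lemma 2 with $C=\max_iC_{j_i}$:

- The gradient $\nabla\varphi_i$ has Lipschitz constant at most $\frac12+31\tau$ and norm at most $(\frac14+11\tau)C_{j_i}$. Also $\operatorname{osc}\varphi\le1+3\tau$.
- Up to time $t$ the trajectory is $(w^\circ_k,0)$, where $\chi=\chi'=0$. So $\|\gamma_{i,k}\|\le\nu_{i,k}$ for $k<t$ by Lemma 3. On $I$ this follows from the gradient and noise bounds.
- Since $\chi'\phi_i\le0$, we have $w_{k+1}\ge w_k+a_{3,k}s(w_k)>w_k$. As $s=\epsilon$ on the gate, induction gives $w_k\ge w^\circ_k$ for $k\le t_1$.
- Consequently $\chi(w_k)=1$ and $\chi'(w_k)=0$ for $k\ge t_1$. The noise therefore never affects $w_k$.

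Let $t_2=t+H-1$ and $I'=[t_1,t_2]$, so that $|I'|\ge3H/4$. Put $i_0=3$, $i_j=1$ for odd $j$, and $i_j=2$ for even $j>0$. Let $a^j_k$ be the value of $a_{i_j,k}$ on $\nu^j$, and let
$$G^j(k,l)=\sum_{k\le m<l}a^j_m.$$
By decoupling, node $i_j$ uses $a^j_k$ in every test in which it follows $\nu^j$. In the tests below, nodes that are not mentioned follow $\nu^0$ and have $\phi_i=0$. Each $\phi_i$ is normalized to have supremum $0$.

**Step 2: the top level has small stepsizes.** Let node $i_J$ follow $\nu^J$. Take $\phi'_{i_J}(z)=\tau z$ on $[-\bar C,\bar C]$, returning linearly to $0$ at $\pm2\bar C$ and vanishing beyond. Give this node noise $\tau\bar C$ on $I'$. Then $z_{t_1}=0$, and with $u_k=\tau a^J_k$,
$$z_{k+1}=(1-u_k)z_k-u_k\bar C\xi_{i_J,k}\in[-\bar C,\bar C]\qquad(k\in I').$$
Put $v_k=\mathbb Ez_k^2/\bar C^2+1/H\in[1/H,2]$. Then $v_{k+1}\ge(1-u_k)^2v_k+u_k^2$, so
$$\ln\frac{v_k}{v_{k+1}}\le-2\ln(1-u_k)+\ln\Big(1-\frac{u_k^2}{v_{k+1}}\Big)\le3u_k-\frac{u_k^2}{v_{k+1}}\le4v_{k+1}-u_k .$$
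Lemma 2 gives $\tau^2\sum_{k\in I'}\mathbb Ez_k^2\le b\bar C^q$. Summing over $t_1\le k<t_2$ yields
$$\tau G^J(t_1,t_2)\le4\tau^{-2}b\bar C^{q-2}+4+\ln(2H).$$
In particular,
$$G^J(t_1,t_2)+1\le10^7\big(b\bar C^{q-2}+\ln(eH)\big).\tag3$$

**Step 3: comparing neighboring levels.** Fix $j<J$, and write $\lambda=\lambda_j$ and $\bar z=C_j/2$. Let nodes $i_j$ and $i_{j+1}$ follow $\nu^j$ and $\nu^{j+1}$, with all $\sigma_{i,k}=0$. On $[-\bar z,\bar z]$ take
$$\phi'_{i_j}(z)=\lambda(z-\bar z),\qquad\phi'_{i_{j+1}}(z)=\lambda(z+\bar z).$$
Extend each to a tent function with slopes $\pm\lambda$. Each tent has height $\lambda C_j$ and area $\lambda C_j^2$, so this is a test.

The iterate $z_{k+1}$ is a convex combination of $z_k$ and $\pm\bar z$. Hence $\zeta_k=z_k/\bar z$ stays in $[-1,1]$. On $I'$,
$$1-\zeta_{k+1}=\big(1-\lambda(a^j_k+a^{j+1}_k)\big)(1-\zeta_k)+2\lambda a^{j+1}_k.\tag4$$
Also $\partial_z\varphi(w_k,z_k)=\lambda C_j\zeta_k$ on $I'$, so Lemma 2 gives
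$$\lambda^2C_j^2\sum_{k\in I'}\zeta_k^2\le bC_{j+1}^q\le4bC_j^q.$$
Since $C_j=2^jC_0$ and $bC_0^{q-2}\le H/Q$, at most $4\lambda_j^{-6}2^{-j(2-q)}H/Q$ times in $I'$ have $|\zeta_k|>\lambda_j^2$.

Call $k\in I'$ *good* if this happens for no $j<J$. By the definition of $Q$, at least $H/2$ times are good.

Let $k<l$ be good. Write $G=G^j(k,l)$ and $G'=G^{j+1}(k,l)$, and suppose that $G'\le2$. Iterating (4) gives
$$1-\lambda^2\le e^{-\lambda(G+G')}(1+\lambda^2)+2\lambda G'.$$
So $e^{-\lambda(G+G')}\ge1-u$, where $u=2\lambda G'+2\lambda^2\le5\lambda$. Since $-\ln(1-u)\le u+u^2$, we obtain $G\le G'+27\lambda$. As $27\sum_j\lambda_j<1$, downward induction on $j$ shows that for good $k<l$,
$$G^J(k,l)\le1\quad\Longrightarrow\quad A_l-A_k=G^0(k,l)\le2.\tag5$$

**Step 4: the bottom level is too slow.** Group the good times by the integer part of $G^J(t_1,k)$. By (5), their values $A_k$ are covered by $N\le2(G^J(t_1,t_2)+1)$ unit intervals. Lemma 3, applied to $\nu^0$ and the good times, gives
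$$\frac H2\min\{C_0^2,1/N\}\le16bC_0^q.$$
The minimum cannot be $C_0^2$, because $HC_0^2\ge QbC_0^q$. Therefore $H\le32NbC_0^q$, and (3) completes the proof. ∎

We turn to the upper bounds. In the next lemma and in Section A.4, $\lesssim$ hides constants that depend only on $\mu$ and $\rho_W$. The proof adapts the Moreau-envelope argument of Davis and Drusvyatskiy (2019), with the envelope taken along the graph of $y^*$.

**Lemma 5 (Descent with inconsistent stepsizes).** *Let Assumptions 1–4 hold with $C\le1$, and let $0<\theta\le\mu^2/7$. Run (1) with $\eta^y_{i,k}=\eta_{i,k}\in(0,1]$ and $\eta^x_{i,k}=\theta\eta_{i,k}$. Let $\eta_k$ be a nonincreasing sequence, bounded below by a positive constant, with $\eta_k$ determined before the samples of iteration $k$. Put*
$$P_k=\max_i\eta_{i,k}\nu_{i,k},\qquad e_k=\max_i|\eta_{i,k}/\eta_k-1|\,\nu_{i,k}.$$
*Then*
$$\sum_{k<K}\mathbb E\|\nabla\Phi(\bar x_k)\|^2\lesssim C^2+\mathbb E\Big[\frac1{\theta\eta_{K-1}}+\sum_{k<K}\big(M_kP_k+e_k^2\big)\Big].$$

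*Proof.* Let $\omega=7\kappa$, so that $\omega\theta\kappa\le1$. Define
$$V_k=\min_u\Big\{\Phi(u)+\frac\omega2\Big(\|\bar x_k-u\|^2+\frac\theta n\sum_i\|y_{i,k}-y^*(u)\|^2\Big)\Big\}.$$
Strong concavity and the gradient bound give $\operatorname{diam}\mathcal Y\le2\kappa$. Hence $0\le V_k-\inf\Phi\le1+2\kappa$.

Condition on the past. Let $u$ attain the minimum, let $v=y^*(u)$, and put
$$X=\|\bar x_k-u\|,\qquad Y^2=\frac1n\sum_i\|y_{i,k}-v\|^2,\qquad Z=\|\bar y_k-v\|,$$
$$d_k^2=\frac1n\sum_i\big(\|x_{i,k}-\bar x_k\|^2+\|y_{i,k}-\bar y_k\|^2\big).$$
Then $Y\le Z+d_k$. As a function of $u$, the quantity $Y$ is $\kappa$-Lipschitz. Minimality of $u$ therefore implies
$$\|\nabla\Phi(u)-\omega(\bar x_k-u)\|\le\omega\theta\kappa Y\le Y.\tag6$$
In particular, $\|\nabla\Phi(\bar x_k)\|\le9\kappa X+Z+d_k$.

Use the same $u$ to bound $V_{k+1}$. Neither mixing nor projection increases the mean squared distance to $v$, so
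$$\frac{V_{k+1}-V_k}{\omega\theta}\le\frac1n\sum_i\eta_{i,k}\big(\langle g^y_{i,k},y_{i,k}-v\rangle-\langle g^x_{i,k},\bar x_k-u\rangle\big)+P_k^2 .$$
Divide by $\eta_k$ and use $P_k/\eta_k\le M_k+e_k$:
$$\frac{V_{k+1}-V_k}{\omega\theta\eta_k}\le\langle\bar g^y_k,\bar y_k-v\rangle-\langle\bar g^x_k,\bar x_k-u\rangle+M_kd_k+e_k(X+Y)+P_k(M_k+e_k).\tag7$$

The conditional means of $\bar g^x_k$ and $\bar g^y_k$ are within $d_k$ of the partial gradients of $f$ at $(\bar x_k,\bar y_k)$. Smoothness, strong concavity, the optimality of $v$ and (6) give
$$\langle\nabla_yf(\bar x_k,\bar y_k),\bar y_k-v\rangle\le XZ-\mu Z^2,$$
$$-\langle\nabla_xf(\bar x_k,\bar y_k),\bar x_k-u\rangle\le X(X+Z)+XY-\omega X^2 .$$
Since $3XZ\le\frac\mu2Z^2+\frac92\kappa X^2$, the first two terms on the right of (7) have conditional mean at most
$$-\tfrac\mu2(X^2+Z^2)+2d_k(X+Z).$$
Young's inequality and $P_k\le M_k$ now yield
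$$\frac\mu4\mathbb E[X^2+Z^2]-\mathbb E\frac{V_k-V_{k+1}}{\omega\theta\eta_k}\lesssim\mathbb E\big[d_k^2+M_kd_k+M_kP_k+e_k^2\big].\tag8$$
As $1/\eta_k$ is nondecreasing, summation by parts gives
$$\sum_{k<K}\frac{V_k-V_{k+1}}{\eta_k}\le\frac{1+2\kappa}{\eta_{K-1}}.$$

It remains to bound the consensus error. Each average $\sum_jW_{ij}y_{j,k}$ lies in $\mathcal Y$. So at every node, update (1) differs from pure mixing by at most $2P_k$. Thus
$$d_0=0,\qquad d_{k+1}\le\sqrt{\rho_W}\,d_k+2P_k.$$
This gives $d_k\lesssim M_k$, and hence $d_k^2\lesssim M_kd_k$. A second summation by parts gives
$$(1-\sqrt{\rho_W})\sum_kM_kd_k\le\sum_kM_k(d_k-d_{k+1})+2\sum_kM_kP_k\le C\max_{k<K}d_k+2\sum_kM_kP_k.$$
The first term on the right is $\lesssim C^2$. Summing (8) over $k$ proves the lemma. ∎

### A.3 Proof of Theorem 1

Take $q=2\alpha$ in part (a). Take $q=1$ and $B=KR$ in part (b).

First apply Lemma 4 to the single constant script with $C_0=\bar C=1/2$, $t=0$ and $H=K$. Either its size hypothesis fails, so that $K<2Qb$, or its conclusion gives $K\le Qb(b+\sqrt K)$. In both cases
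$$b\ge\frac{\sqrt K}{4Q}.\tag9$$
This proves the term $\sqrt K$ in both parts, and it proves the whole theorem if $h<4$. Assume from now on that $h\ge4$.

By (9), $\ln(eH)\le2\sqrt K\le8Qb$ whenever $H\le K$. So the conclusion of Lemma 4 implies
$$H\le9Q^2b^2C_0^q\bar C^{q-2}.\tag{10}$$

**Part (a).** Some stretch $I=[t,t+H)$ with $H\ge(K-r)/(r+1)\ge h/2$ contains no round. Let $C_0=(Qb/H)^{1/(2-q)}$. If $C_0>1/2$, then $b>H/(2Q)$, which suffices.

Otherwise take $\bar C=1/2$. Let $\nu^j$ equal $C_0$ before time $t$ and $C_j$ on $I$. These scripts are decoupled by (∗), and $\nu^0$ is ready. So (10) gives
$$H\le18Q^2b^2(Qb/H)^{q/(2-q)}.$$
Hence $b$ is at least $H^{2/(4-q)}=H^{1/(2-\alpha)}$ times a positive constant depending only on $\alpha$.

**Part (b).** Put
$$H=\lfloor h/2\rfloor\ge h/4,\qquad D_0=Qb/H,\qquad\Gamma=16Q^2b^2/H.$$
By (9), $\Gamma\ge1$. Suppose that $\Gamma^{r+1}D_0\le1/2$. We will force $r+1$ rounds, which is a contradiction.

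*Raising the level.* Let a script be ready at level $C\le1/2$ at its end $t$. Append $\lfloor16b/C\rfloor+1$ columns equal to $C$. By (2) with $N=3$, at most $16b/C$ of the new times satisfy $A_k-A_t\le3$. So there is a time $t'\le t+16b/C$ with $A_{t'}-A_t>3$. Since $e^{3/4}>2$, we have
$$\nu_{3,k}\ge Ce^{-(A_{t'}-A_k)/4}\qquad\text{for all }k<t'.$$
Thus the script, cut at $t'$, is ready at every level in $[C,2C]$.

By repeating this step, we can pass from a level $C\ge D_0$ to any level in $[C,1/2]$ within $32b/D_0\le H$ iterations. The construction is valid whenever at least $2H$ iterations remain before $K$.

*Forcing rounds.* We claim that for $m=0,\dots,r+1$ there is a script of length $2mH$ that has at least $m$ rounds and is ready, at its end, at some level $D_m\in[D_0,\Gamma^mD_0]$. For $m=0$, take the empty script.

Given the script for some $m\le r$, let $C_0=D_m$ and $\bar C=\Gamma D_m\le1/2$. For each $j\le J$, extend the script by raising the level to $C_j$, and then hold that level until time $2(m+1)H\le K$. Call the result $\nu^j$. It is bounded by $C_j$, equals $C_j$ on the last $H$ iterations, and is ready at level $C_j$ throughout them and at its end.

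If no $\nu^j$ had a round from time $2mH$ on, these scripts would be decoupled by (∗). Since $HC_0\ge Qb$, inequality (10) would then give $H\le9Q^2b^2/\Gamma<H$. So some $\nu^j$ has a new round. We take this script and set $D_{m+1}=C_j$, which proves the claim.

The case $m=r+1$ is impossible. Hence $\Gamma^{r+1}D_0>1/2$, which implies $(4Qb)^{2r+3}>H^{r+2}$. Part (b) follows. ∎

### A.4 Proof of Theorem 2 and Corollary 1

For each algorithm, with its own value of $B$, we show that $K\mathcal E(C)\lesssim BC/\theta$. If $C\le B/K$, this follows from $\|\nabla\Phi\|\le C$. So in the error bounds we assume that $B/K<C\le1$. In particular, $C>1/B$.

**Algorithm 1.** There are $\lfloor(K-1)/H\rfloor\le r$ rounds, and $\eta_{i,k}\le1$. Let $\ell_k=[M_{k-1}]$, and apply Lemma 5 with
$$\eta_k=\frac1{B\max\{\hat\ell_k,\min\{\ell_k,B^{-1/2}\}\}}.$$
This sequence is nonincreasing and is determined by the past. It satisfies $1/\eta_{K-1}\le B[C]\le2BC$.

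Consider a period $[mH,(m+1)H)\cap[0,K)$, and let $\ell^+$ be the value of $[M_k]$ at its last iteration. Call the period *active* if $\ell^+>\hat\ell_k$. The values $\ell^+$ of the active periods are distinct elements of the dyadic grid, so they sum to at most $4C$.

In an inactive period, $\eta_{i,k}=\eta_k$, so $e_k=0$ and $P_k\le1/B$. In an active period, $P_k\le1/B+\ell^+/\sqrt B$. Therefore
$$\sum_kM_kP_k\le C\big(K/B+4CH/\sqrt B\big).$$

To bound $e_k$, we distinguish two cases.

- If $\eta_{i,k}>\eta_k$, then $\nu_{i,k}<B^{-1/2}$ and $1/\eta_k=B\min\{\ell_k,B^{-1/2}\}$. Since $\eta_{i,k}\nu_{i,k}\le1/B$, node $i$ contributes at most $\min\{\ell_k,B^{-1/2}\}$ to $e_k$. The square of this is at most $\ell^+/\sqrt B$.
- If $\eta_{i,k}<\eta_k$, then $\nu_{i,k}>\ell_k$, so $\ell_{k+1}\ge2\ell_k$. Node $i$ contributes at most $\ell_{k+1}$. Over all such $k$, the squares of these values sum to at most $6C^2$.

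Hence $\sum_ke_k^2\le4CH/\sqrt B+6C^2$. Since $K/B\le B$ and $H/\sqrt B\le B$, Lemma 5 gives the claim.

**Algorithm 2.** A round is called exactly when $(k-t+1)M_k>B^2\ell$. Since $B^2\ge4K$, we have $\eta_{i,k}\le1/4$, and each round multiplies $\ell$ by more than $4$.

Suppose that there are calls at times $t_1<\dots<t_{r+1}$. Put $t_0=0$ and $T_m=t_m-t_{m-1}+1$. Then $\sum_mT_m\le2K$, so $\prod_mT_m\le(2h)^{r+1}$. Using $K=(r+1)h$, we get
$$M_{t_{r+1}}>\frac BK\prod_{m=1}^{r+1}\frac{B^2}{T_m}\ge\frac{B^{2r+3}}{(r+1)2^{r+1}h^{r+2}}\ge1.$$
This is impossible for $C\le1$. So at most $r$ rounds are called.

Apply Lemma 5 with $\eta_k=1/(B\ell)$, where $\ell$ is the level before any round at iteration $k$. All levels are at most $C$, so $1/\eta_{K-1}\le BC$. Between rounds $e_k=0$, and at a round $e_k$ is at most the new level. Hence $\sum_ke_k^2\le2C^2$.

Finally, consider a maximal run $[t,l]$ of iterations that use the same level $\ell$. We have $(l-t+1)M_l\le B^2\ell$: either no round was called at $l$, or $l=t$ and $M_l=\ell$. Thus
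$$\sum_{k=t}^lM_kP_k\le\frac{(l-t+1)M_l^2}{B\ell}\le BM_l.$$
Here $M_l$ is at most the next level, or at most $C$ for the last run. The levels grow geometrically, so $\sum_kM_kP_k\le3BC$. Lemma 5 gives the claim. ∎

*Proof of Corollary 1.* With $\theta=\mu^2/7$, the bounds on $R$ in Theorems 1 and 2 match up to constants.

For $r=0$, both give $R=\Theta(K^{-1/3})$. Algorithm 2 then calls no round, so its stepsizes are constant.

For scheduled rounds, $h^{2/3}=O(\sqrt K)$ holds exactly when $r+1=\Omega(K^{1/4})$.

For rounds on demand,
$$\frac{h^{(r+2)/(2r+3)}}{\sqrt K}=\frac{h^{1/(4r+6)}}{\sqrt{r+1}}.$$
This is bounded exactly when $\ln K\le(2r+3)(\ln(r+1)+O(1))$. The condition requires $r\ge(\frac12-o(1))\ln K/\ln\ln K$, and it holds for $r=\lceil\ln K/\ln\ln K\rceil$ when $K$ is large. ∎
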